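# When does admissibility survive an independent experiment?

Claude

*Autonomous unpublished manuscript*

Consider an admissible rule in a statistical decision problem. The rule is called *immune* if it stays admissible, under summed loss, when paired with any admissible estimator from an independent problem with strictly convex loss. Stein's paradox shows that immunity can fail. We prove that, for an arbitrary model and an arbitrary non-negative loss, an admissible rule is immune if and only if it is stepwise Bayes, with finitely additive priors allowed. A failure of immunity can always be exposed by a single normal observation. In regular problems, including testing problems, the immune rules are exactly the admissible proper Bayes rules. We also answer the corresponding question about improper priors. The product of a prior with every recurrent prior is strongly admissible if and only if the model splits into countably many mutually singular pieces of finite prior mass. In particular, this fails for every improper prior whose Eaton chain is irreducible. Four examples illustrate the results.

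## 1. Introduction

Consider two unrelated decision problems. The first has measurable sample, parameter and action spaces $\mathsf X$, $\Theta$ and $\mathsf A$, a model given by a Markov kernel $P(\mathrm dx|\theta)$, and a jointly measurable loss $L(\theta,a)\ge0$. Rules may be randomized, and $r(d,\theta)$ is the risk of the rule $d$. The second problem has model $P'(\mathrm dy|\mu)$, $\mu\in\Theta'$, loss $L'$ and risk $r'$. In the *combined problem*, the observations $X$ and $Y$ are independent, the parameter ranges over $\Theta\times\Theta'$, the loss is $L+L'$, and both actions may depend on both observations.

Stein [20] discovered that a pair $(\delta(X),\delta'(Y))$ of admissible rules can be inadmissible in the combined problem. Our aim is to determine the rules $\delta$ to which this cannot happen. Nothing further is assumed about the first problem. The second ranges over the following class.

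**Definition 1.** *A* convex estimation problem *has a model dominated by a $\sigma$-finite measure, an open convex subset of some $\mathbb R^q$ as its action space, and a loss such that each $L'(\mu,\cdot)$ is finite, non-negative and strictly convex, with compact sublevel sets. Its non-randomized rules are called* estimators.

**Definition 2.** *An admissible rule $\delta$ with finite risk is called* immune *if $(\delta,\delta')$ is admissible whenever $\delta'$ is an admissible estimator with finite risk in a convex estimation problem.*

The term is borrowed from Gutmann [11]. A classical averaging argument shows that a unique proper Bayes rule with finite Bayes risk is immune when the support of the model is fixed (see Remark 2, and compare Mandelbaum and Shepp [16]). Gutmann [10] showed that Stein's paradox cannot occur when the sample spaces are finite, even though admissible rules need not then be Bayes. In the other direction, proofs that the paradox does occur have typically used special structure, such as translation invariance (Brown [2]) or normality (Brown [3]). Admissibility itself has general characterizations (Stein [19], Farrell [9], Duanmu, Roy and Schrittesser [6]), but we know of none for immunity in general decision problems.

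Our characterization extends the stepwise Bayes rules of Hsuan [14], Meeden and Ghosh [17] and Brown [4]. Such a rule follows one prior wherever the marginal of that prior has mass, follows a second prior on what is left of the sample space, and so on. The precise version needed here, which allows finitely additive priors, is Definition 5.

**Theorem 1.** *Let $\delta$ be an admissible rule with finite risk in any decision problem, and let $0<\eta\le1$. The following are equivalent:*

1. *$\delta$ is immune;*
2. *$(\delta,\delta')$ is admissible whenever $Y\sim N(\mu,1)$, $L'$ is squared error, and $\delta'$ is an admissible estimator of $\mu$ with $\sup_y|\delta'(y)-y|\le\eta$;*
3. *$\delta$ is stepwise Bayes.*

Thus a single normal mean detects every failure of immunity. Under conditions that can be checked from $P$ and $L$, the third statement reduces to being Bayes for an ordinary proper prior (Theorem 3).

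The same question arises in Eaton's method of evaluating improper priors. Let $\mathsf X$ and $\Theta$ be Polish, and let $\nu$ be a non-zero $\sigma$-finite prior whose marginal $M(\mathrm dx)=\int P(\mathrm dx|\theta)\nu(\mathrm d\theta)$ is $\sigma$-finite. A formal posterior is a Markov kernel $Q$ with
$$Q(\mathrm d\theta|x)M(\mathrm dx)=P(\mathrm dx|\theta)\nu(\mathrm d\theta).$$
The prior is *strongly admissible* if, for every bounded measurable real function $\gamma$, the posterior mean $\hat\gamma$ is almost-$\nu$-admissible under squared error. This means that no estimator is at least as good everywhere and strictly better on a set of positive $\nu$-measure.

Eaton's chain has transition function
$$R(\theta,B)=\int Q(B|x)P(\mathrm dx|\theta).$$
We call $\nu$ *recurrent* if this chain is locally-$\nu$-recurrent, that is, if it returns almost surely to each set of finite positive measure from almost every point of that set. Eaton [7] proved that recurrent priors are strongly admissible.

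Hobert, Tan and Liu [13] showed that $R$ has a reducible version exactly when the model splits into two pieces that live on complementary parts of the sample space. It turns out that such splittings decide whether a prior can safely be used alongside other priors. The product model below is $P\otimes P'$, with formal posterior $Q\otimes Q'$.

**Theorem 2.** *The following are equivalent:*

1. *there exist a countable measurable partition $\{C_k\}$ of $\Theta$ and disjoint measurable sets $A_k\subset\mathsf X$ such that $\nu(C_k)<\infty$ and $P(A_k|\theta)=1$ for $\nu$-a.e. $\theta\in C_k$;*
2. *$\nu\otimes\nu'$ is recurrent for every model $P'$ and every recurrent prior $\nu'$;*
3. *$\nu\otimes\nu'$ is strongly admissible for every model $P'$ and every recurrent prior $\nu'$.*

*All three statements fail if $\nu$ is improper and some version of $R$ is $\nu$-irreducible.*

The equivalence of the first two statements is the analogue, for Eaton's chain, of a theorem of Aaronson, Lin and Weiss [1] on products of conservative Markov operators. The new assertion is that the third implies the first. Eaton's theorem draws no conclusion from a lack of recurrence, so we must construct a bounded function and an estimator that improves on its posterior mean at every parameter value.

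Theorem 1 is proved in Section 2 and specialized to regular problems in Section 3. Section 4 contains the proof of Theorem 2, and Section 5 gives examples.

## 2. A characterization of immunity for general decision problems

Fix a rule $\delta$ with finite risk and put $\Delta(d,\theta)=r(d,\theta)-r(\delta,\theta)$. In the second problem, $\Delta'(e,\mu)$ is defined in the same way, relative to $\delta'$. Let $\mathcal F$ be the space of bounded measurable functions on $\mathsf X$, with the supremum norm. Write $Pf(\theta)=\int f(x)P(\mathrm dx|\theta)$, and call $f$ *null* if $P|f|\equiv0$. Define
$$\mathcal C=\{f\in\mathcal F:\ a\Delta(d,\cdot)\le Pf\text{ for some rule }d\text{ and some }a>0\}.$$
Since rules can be mixed, $\mathcal C$ is a convex cone. Taking $d=\delta$ shows that it contains every non-negative $f\in\mathcal F$.

**Definition 3.** *A* deferral sequence *for $\delta$ is a sequence of non-negative functions $f_0,f_1,\ldots\in\mathcal F$ such that $f_0$ is not null, $\|f_j\|\to0$, and $f_j-f_{j-1}\in\mathcal C$ for all $j\ge1$.*

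One may think of $Pf_{j-1}$ as a debt, measured in units of risk. A change of rule repays it at the price of a new debt $Pf_j$, and the debts tend to zero uniformly. Because $\mathcal C$ is closed under addition, any subsequence that starts with $f_0$ is again a deferral sequence.

**Proposition 1.** *Suppose that $\delta$ has a deferral sequence, and let $0<\eta\le1$. There is an admissible estimator $\delta'$ of the mean of $Y\sim N(\mu,1)$, with $\sup_y|\delta'(y)-y|\le\eta$, such that $(\delta,\delta')$ is dominated. The improvement is strict at every $(\theta,\mu)$ with $Pf_0(\theta)>0$.*

**Proof.** Put $b_j=12\cdot2^j/\eta$. After passing to a subsequence, we may assume that $b_j\|f_j\|\le2^{-j}$ for $j\ge1$. Choose $a_j>0$ and rules $d_j$ with
$$a_j\Delta(d_j,\cdot)\le Pf_j-Pf_{j-1}.\tag{1}$$
Then choose $\ell_j\ge1$ so large that
$$3\cdot2^je^{-\eta(\ell_j-1)}\le2^{-j}/(1+a_j).$$

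We first construct $\delta'$. Let $z_0=0$ and $z_j=z_{j-1}+2\ell_j$. Let $\psi(\mu)$ be $\eta$ times the distance from $\mu$ to the set $(-\infty,0]\cup\{z_1,z_2,\ldots\}$. The prior density $e^\psi$ has marginal density $m(y)=Ee^{\psi(y+Z)}$, where $Z$ is standard normal. Since $\psi$ is $\eta$-Lipschitz and $Ee^{|Z|}<3$,
$$e^\psi/3\le m\le3e^\psi,\qquad|m'|\le\eta m.$$
Consequently,
$$\frac13\le\int_{z_{j-1}}^{z_j}\frac{\mathrm dy}{m(y)}\le\frac6\eta.\tag{2}$$
The formal Bayes estimator is $\delta'(y)=y+m'(y)/m(y)$. Brown [3] proved that such an estimator is admissible if $m'/m$ is bounded and the integral of $1/m$ diverges on both half-lines. These conditions hold by (2) and the bound $m\le3$ on $(-\infty,0]$.

Next, we construct modifications of $\delta'$ that mirror (1). For $j\ge1$, let
$$y_j=z_{j-1}+\ell_j,\qquad J_j=[y_j,y_j+1],\qquad K_j=[y_j,y_{j+1}+1],\qquad g_j=2^j\mathbf 1_{J_j}/m.$$
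The choice of $\ell_j$ gives $(1+a_j)\|g_j\|\le2^{-j}$. Since $K_j\subset[z_{j-1},z_{j+1}]$, (2) shows that $\kappa_j=1+(\eta/12)\int_{K_j}\mathrm dy/m(y)$ lies in $[1,2]$. Hence the Lipschitz function
$$\phi_j(y)=2^j\int_{-\infty}^y\Big[\mathbf 1_{J_j}(t)+\frac{\eta\,\mathbf 1_{K_j}(t)}{12\,m(t)}-\kappa_j\mathbf 1_{J_{j+1}}(t)\Big]\mathrm dt$$
vanishes outside $K_j$ and satisfies $|\phi_j|\le2^{j+1}$. In particular, $\phi_j^2/(4b_j)\le2^j\eta\mathbf 1_{K_j}/12$.

Put $k_j=-\phi_j/(2b_jm)$ and $e_j=\delta'+k_j$. Stein's integration by parts [22] gives
$$
\begin{aligned}
b_j\Delta'(e_j,\mu)&=b_jE_\mu\Big[k_j^2+\frac{2(mk_j)'}m\Big]\\
&=E_\mu\Big[\frac1m\Big(\frac{\phi_j^2}{4b_jm}-\phi_j'\Big)\Big]\le E_\mu g_{j+1}-E_\mu g_j.
\end{aligned}\tag{3}
$$

Now let each observation control the rule used in the other problem. In the first problem, use $d_j$ with probability $a_jg_j(Y)$, and use $\delta$ with the remaining probability. In the second, use $e_j$ with probability $b_jf_j(X)$, and use $\delta'$ with the remaining probability. Both sets of probabilities, indexed by $j\ge1$, sum to at most one.

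Write $F_j=Pf_j(\theta)$ and $H_j=E_\mu g_j$. Both sequences are summable. By independence, (1) and (3), the risk of the new rule minus that of $(\delta,\delta')$ is at most
$$\sum_{j\ge1}\big[H_j(F_j-F_{j-1})+F_j(H_{j+1}-H_j)\big]=\sum_{j\ge1}\big[F_jH_{j+1}-F_{j-1}H_j\big]=-F_0H_1.$$
Since $H_1>0$ for every $\mu$, the result follows. □

The next result shows that every failure of immunity produces a deferral sequence. For a finitely supported measure $c$ on $\Theta'$, write $\Delta'_c(e)=\sum_\mu c(\mu)\Delta'(e,\mu)$. We need the following form of Stein's necessary condition for admissibility [19], which is proved in the Appendix.

**Lemma 1.** *Let $\delta'$ be an admissible estimator with finite risk in a convex estimation problem. For every finitely supported measure $c_0$ and every $\varepsilon>0$, there is a finitely supported $c\ge c_0$ such that $\Delta'_c(e)\ge-\varepsilon$ for all rules $e$.*

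**Proposition 2.** *An admissible rule with finite risk that is not immune has a deferral sequence.*

**Proof.** Let $(d,e)$ dominate $(\delta,\delta')$, where $\delta'$ is as in Definition 2. By Jensen's inequality, we may take $e$ to be non-randomized. Write $e_x=e(x,\cdot)$, and let $d_\mu$ be the rule for the first problem that applies $d$ with a simulated $Y\sim P'(\cdot|\mu)$. Then
$$\Delta(d_\mu,\theta)\le-\int\Delta'(e_x,\mu)P(\mathrm dx|\theta)\qquad\text{for all }\theta,\mu,\tag{4}$$
with strict inequality somewhere. If $e(X,Y)=\delta'(Y)$ almost surely under every parameter value, then some $d_\mu$ would dominate $\delta$. Hence $e(X,Y)\ne\delta'(Y)$ with positive probability under some $(\theta_0,\mu_0)$.

Call a bounded non-negative function $\Phi$ on the set of estimators *tame* if there is a finite non-empty set $S\subset\Theta'$ such that $\Phi(t_n)\to0$ whenever $t_n\to\delta'$ in probability under every $\mu\in S$. We claim that, for tame $\Phi$ and $\varepsilon>0$, there is a finitely supported $c\ne0$ such that
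$$(\Phi-\Delta'_c)^+\ \text{is tame and is bounded by }3\varepsilon.\tag{5}$$

To see this, put
$$D_\mu(t)=E_\mu\Big[L'(\mu,t)+L'(\mu,\delta')-2L'\Big(\mu,\frac{t+\delta'}2\Big)\Big].$$
As a function of the action $t(y)$, the integrand is continuous, is positive away from $\delta'(y)$, and is non-decreasing along rays from $\delta'(y)$. It is therefore bounded away from zero outside each neighborhood of $\delta'(y)$. Passing to almost surely convergent subsequences, we see that $D_\mu(t_n)\to0$ forces $t_n\to\delta'$ in probability under $\mu$.

It follows that $\Phi(t)\le\varepsilon$ whenever $\sum_{\mu\in S}D_\mu(t)$ is sufficiently small. Since $\Phi$ is bounded, $\Phi\le\varepsilon+K\sum_{\mu\in S}D_\mu$ for some $K>0$. Apply Lemma 1 with $c_0$ equal to $K$ times counting measure on $S$. Then
$$\Delta'_c(t)=\sum_\mu c(\mu)D_\mu(t)+2\Delta'_c\Big(\frac{t+\delta'}2\Big)\ge\Phi(t)-3\varepsilon.$$
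Moreover, if $t_n\to\delta'$ in probability under each $\mu$ in the support of $c$, then Fatou's lemma gives $\liminf\Delta'_c(t_n)\ge0$. This proves (5).

Start with the tame function $\Phi_0(t)=E_{\mu_0}\min(1,|t-\delta'|)$. Using (5), choose $c_j\neq0$ successively so that $\Phi_j=(\Phi_{j-1}-\Delta'_{c_j})^+$ is tame and bounded by $1/j$. The functions $f_j(x)=\Phi_j(e_x)$ are measurable by Fubini's theorem, and $Pf_0(\theta_0)>0$. Since $-\Delta'_{c_j}\le\Phi_j-\Phi_{j-1}$, (4) yields
$$\sum_\mu c_j(\mu)\Delta(d_\mu,\cdot)\le Pf_j-Pf_{j-1}.$$
Mixing the rules $d_\mu$ with weights proportional to $c_j$ shows that $f_j-f_{j-1}\in\mathcal C$. □

It remains to express the absence of a deferral sequence in Bayesian terms. An *ideal* is a closed linear subspace $I$ of $\mathcal F$ such that $f\in I$, $g\in\mathcal F$ and $|g|\le|f|$ imply $g\in I$. It represents the part of the sample space that has not yet been dealt with. Let $V(I)$ be the space of measurable functions $u$ on $\Theta$ such that $|u|\le Pf$ for some $f\in I$.

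**Definition 4.** *A* prior on $I$ *is a non-zero positive linear functional $\pi$ on $V(I)$. The rule $\delta$ is* Bayes for $\pi$ *if $\pi(u)\ge0$ whenever $u\in V(I)$ and $u\ge\Delta(d,\cdot)$ for some rule $d$. The* remainder *of $\pi$ is $\{f\in I:\pi(P|f|)=0\}$.*

A prior on $\mathcal F$ is, up to scale, a finitely additive probability on $\Theta$. If $I$ consists of the functions vanishing outside a set $A$, then any measure on $\Theta$ whose marginal gives $A$ finite positive mass defines a prior on $I$.

The map $f\mapsto\pi(Pf)$ is automatically continuous on $I$. Otherwise, there would be non-negative $f_n\in I$ with $\|f_n\|\le2^{-n}$ and $\pi(Pf_n)\ge n$, and $\pi(P\sum f_n)$ could not be finite. Hence the remainder is an ideal. It is strictly smaller than $I$ because $\pi\ne0$.

**Definition 5.** *The rule $\delta$ is called* stepwise Bayes *if there are an ordinal $\beta$ and ideals $I_\alpha$, $\alpha\le\beta$, such that:*

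1. *$I_0=\mathcal F$, and $I_\beta$ contains only null functions;*
2. *for $\alpha<\beta$, $I_{\alpha+1}$ is the remainder of a prior $\pi_\alpha$ on $I_\alpha$ for which $\delta$ is Bayes;*
3. *at a limit ordinal, $I_\alpha$ is the intersection of its predecessors.*

**Proposition 3.** *The following are equivalent:*

1. *$\delta$ has no deferral sequence;*
2. *every ideal containing a non-null function carries a prior for which $\delta$ is Bayes;*
3. *$\delta$ is stepwise Bayes.*

**Proof.** Assume 1, and let the ideal $I$ contain a non-null $f_0$, which we may take to be non-negative. Suppose that $\mathcal C\cap I$ were dense in $I$. Given $f_{j-1}\in I$, we could choose $h\in\mathcal C\cap I$ with $\|h+f_{j-1}\|\le1/j$ and put $f_j=|h+f_{j-1}|\in I$. Then $f_j-f_{j-1}\ge h$, so this would produce a deferral sequence. The cone $\mathcal C\cap I$ is therefore not dense, and some non-zero continuous linear functional $\lambda$ on $I$ is non-negative on it.

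For $u\in V(I)$, define
$$p(u)=\inf\{\lambda(f):\ f\in I,\ u+a\Delta(d,\cdot)\le Pf\text{ for some }d\text{ and }a>0\}.$$
Suppose that $|u|\le Pg$ with $g\in I$. Taking $d=\delta$ gives $p(u)\le\lambda(g)$. Every $f$ in the infimum satisfies $f+g\in\mathcal C$, so $p(u)\ge-\lambda(g)$. Thus $p$ is finite and $p(0)=0$. It is positively homogeneous, and mixing rules shows that it is subadditive.

By the Hahn–Banach theorem, there is a linear functional $\pi\le p$ on $V(I)$. If $u\ge\Delta(d,\cdot)$, then $p(-u)\le0$, so $\pi(u)\ge0$. The case $d=\delta$ shows that $\pi$ is positive. Finally, $\pi(\pm Pf)\le\pm\lambda(f)$ for $f\in I$, so $\pi(Pf)=\lambda(f)$ and $\pi\ne0$. This proves 2.

Assume 2, and construct the ideals $I_\alpha$ by transfinite recursion. They decrease strictly for as long as they contain a non-null function, so the construction terminates. This proves 3.

Assume 3, and suppose that $(f_j)$ is a deferral sequence. If all the $f_j$ lie in $I_\alpha$, where $\alpha<\beta$, then the Bayes property and (1) show that $\pi_\alpha(Pf_j)$ is non-decreasing in $j$. This sequence is non-negative and tends to zero, so it vanishes. Hence all the $f_j$ lie in $I_{\alpha+1}$. Transfinite induction gives $f_0\in I_\beta$, which is a contradiction. □

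**Proof of Theorem 1.** Statement 1 implies statement 2 by definition. Statement 2 excludes a deferral sequence by Proposition 1, and so implies statement 3 by Proposition 3. Statement 3 implies statement 1 by Propositions 3 and 2. □

*Remark 1.* If $\mathsf X$ is finite, then every admissible rule with finite risk is immune, in line with Gutmann [10]. Indeed, given a deferral sequence, choose $J$ so that $F=f_0+\cdots+f_J$ is positive wherever any $f_j$ is positive. For large $n$, the function $(J+1)f_n-F$ belongs to $\mathcal C$ and is at most $-F/2$, which contradicts admissibility. For instance, $X/n$ is immune as an estimator of a binomial parameter $\theta\in(0,1)$ under squared error, although it is not Bayes for any proper prior on $(0,1)$. Ordinary proper priors therefore cannot replace the priors of Definition 4 in Theorem 1.

## 3. Conditions for immunity in regular problems

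Suppose that $\Theta$ is locally compact, and let $C_0(\Theta)$ denote the continuous functions that vanish at infinity.

**Definition 6.** *The decision problem is called* regular *if:*

1. *$\Theta$ and $\mathsf A$ are locally compact Polish spaces, and $L$ is finite and continuous;*
2. *$P(A|\cdot)$ is continuous for each measurable $A$;*
3. *there are measurable sets $\mathsf X_n\uparrow\mathsf X$ such that, for each $n$ and each compact $K\subset\mathsf A$, the function $P(\mathsf X_n|\theta)\,[1+\max_{a\in K}L(\theta,a)]$ vanishes at infinity.*

Neither convexity nor invariance is required.

**Theorem 3.** *Let $\delta$ be a non-randomized admissible rule with finite risk in a regular problem. If $\delta$ is immune, then there is a countably additive probability $\pi$ on $\Theta$ such that $\delta(x)$ minimizes the posterior expected loss for almost every $x$ under the marginal of $\pi$. The converse holds if the measures $P(\cdot|\theta)$ have the same null sets and some rule has bounded risk.*

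**Proof.** Let $\delta$ be immune. Choose compact sets $K_n\uparrow\mathsf A$, and replace $\mathsf X_n$ by $\mathsf X_n\cap\delta^{-1}(K_n)$. The ideal
$$I=\Big\{f\in\mathcal F:\ \sup_{x\notin\mathsf X_n}|f(x)|\to0\Big\}$$
contains non-null functions, and regularity implies that $Pf\in C_0(\Theta)$ for all $f\in I$.

We also have $C_0(\Theta)\subset V(I)$. Indeed, let $u\in C_0(\Theta)$ with $|u|\le1$. By Dini's theorem, there is an $n_i$ such that $P(\mathsf X_{n_i}|\theta)\ge1/2$ on the compact set $\{|u|\ge2^{-i}\}$. Then $f=\sum_{i\ge1}2^{2-i}\mathbf 1_{\mathsf X_{n_i}}$ belongs to $I$, and $|u|\le Pf$.

By Theorem 1 and Proposition 3, $\delta$ is Bayes for a prior on $I$. Every element of $V(I)$ is dominated by an element of $C_0(\Theta)$, so the restriction of this prior to $C_0(\Theta)$ is non-zero. By the Riesz representation theorem, the restriction is, after scaling, integration against a probability $\pi$. Let $M_\pi$ be its marginal, and let $\rho(x,a)$ be the posterior expected loss.

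Fix $a\in\mathsf A$ and a measurable $B\subset\mathsf X_n$. Let $d$ equal $a$ on $B$ and $\delta$ elsewhere. Then
$$\Delta(d,\theta)=L(\theta,a)P(B|\theta)-\int_BL(\theta,\delta(x))P(\mathrm dx|\theta).$$
Both terms belong to $C_0(\Theta)$, by regularity and the inclusion $\delta(B)\subset K_n$. The Bayes property therefore gives
$$\int_B[\rho(x,a)-\rho(x,\delta(x))]M_\pi(\mathrm dx)\ge0.$$
Hence, for each $a$, we have $\rho(x,\delta(x))\le\rho(x,a)$ for $M_\pi$-a.e. $x$.

By the third regularity condition, $\max_{a\in K_n}L(\theta,a)$ has finite posterior expectation for all $n$ and almost every $x$. For such $x$, $\rho(x,\cdot)$ is continuous on each $K_n$. Using a countable dense subset of each $K_n$, we conclude that $\delta(x)$ minimizes $\rho(x,\cdot)$ almost everywhere.

For the converse, note that $\delta$ minimizes the Bayes risk, which is finite because some rule has bounded risk. Thus $\int f\,\mathrm dM_\pi\ge0$ for all $f\in\mathcal C$. A deferral sequence would satisfy $\int f_0\,\mathrm dM_\pi\le\int f_j\,\mathrm dM_\pi\to0$. Since the measures $P(\cdot|\theta)$ have the same null sets, $f_0$ would be null. So there is no deferral sequence, and $\delta$ is immune by Proposition 2. □

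*Remark 2.* If the Bayes rule in the converse is essentially unique, then the classical averaging argument applies to any admissible $\delta'$ with finite risk, under any loss. Suppose that $(d,e)$ is at least as good as $(\delta,\delta')$. Averaging over $\pi$ shows that $e$, applied with a simulated $X\sim M_\pi$, is at least as good as $\delta'$, and so has the same risk. Each $d_\mu$ is then Bayes, and so has the same risk as $\delta$. Admissibility of $\delta'$ now forces equality in (4).

## 4. Conditions for strong admissibility of product priors

We return to the setting of Theorem 2, where no regularity is assumed. A bar denotes complementation. Write $Qu(x)=\int u(\theta)Q(\mathrm d\theta|x)$, and let $T=QP$ be the transition operator of the conjugate chain on $\mathsf X$ (Hobert and Robert [12]). For non-negative $f$ and $g$,
$$\int g\,Tf\,\mathrm dM=\int Pf\,Pg\,\mathrm d\nu.\tag{6}$$
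Thus $T$ preserves $M$ and is a self-adjoint contraction on $L^2(M)$.

The following result is the main step. Its inequality must hold at every $\theta$, because a dominating estimator is not allowed an exceptional null set.

**Proposition 4.** *Suppose that statement 1 of Theorem 2 fails. Then there are measurable sets $G_0\subset G_1\subset\cdots\subset\mathsf X$ with $M(G_0)>0$, positive integers $N_j$, and measurable functions $u_j:\Theta\to[0,N_j]$ such that, for all $j\ge0$ and all $\theta$,*
$$\int_{G_{j+1}}[u_j(\theta)-Qu_j(x)]P(\mathrm dx|\theta)\ge P(G_j|\theta)-\tfrac12P(G_{j+1}|\theta).\tag{7}$$

**Proof.** Call a measurable set $A\subset\mathsf X$ *invariant* if $P(A|\theta)\in\{0,1\}$ for $\nu$-a.e. $\theta$. The invariant sets form a $\sigma$-algebra. Since $M$ is $\sigma$-finite, an exhaustion argument gives countably many disjoint invariant sets $A_k$ of finite measure such that the complement $\mathsf X_*$ of their union contains no invariant set of finite positive measure.

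The sets $C_k=\{\theta:P(A_k|\theta)=1\}$ are disjoint, and $\nu(C_k)=M(A_k)$. If $M(\mathsf X_*)=0$, they would cover $\Theta$ up to a null set, and statement 1 would hold. Hence $M(\mathsf X_*)>0$.

Let $B\subset\mathsf X_*$ have finite measure. By (6) and induction, $T^n\mathbf 1_B$ vanishes almost everywhere outside $\mathsf X_*$. Moreover,
$$\frac1N\sum_{n=0}^{N-1}T^n\mathbf 1_B\to0\qquad\text{in }L^2(M).\tag{8}$$
Indeed, if $Tf=f$ in $L^2(M)$, then (6) gives $\int[P(f^2)-(Pf)^2]\,\mathrm d\nu=0$. Each set $\{|f|>t\}$ with $t>0$ is then invariant and has finite measure. So $f=0$ almost everywhere on $\mathsf X_*$, and (8) follows from the mean ergodic theorem.

We now discard small sets in order to turn (8) into a pointwise bound. Choose $B_0\subset\mathsf X_*$ with $0<M(B_0)<\infty$. Given $B_j$, choose first $N_j$ and then a set $B_{j+1}\subset\mathsf X_*$ of finite measure so that, with
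$$S_j=\sum_{n=0}^{N_j-1}T^n,\qquad q_j=N_j^{-1}S_j\mathbf 1_{B_j}+S_j\mathbf 1_{\overline B_{j+1}},$$
we have
$$\int_{B_j}q_j\,\mathrm dM\le2^{-j-3}M(B_0)\prod_{i<j}(2N_i)^{-1}.$$
The first term of $q_j$ is controlled by (8). The second has integral $\int_{\overline B_{j+1}}S_j\mathbf 1_{B_j}\,\mathrm dM$, which tends to zero as $B_{j+1}\uparrow\mathsf X_*$.

Put $\Lambda_jf=2\,\mathbf 1_{B_j}S_jf$ and define
$$\chi_j=\sum_{i\ge j}\Lambda_j\cdots\Lambda_{i-1}(2\,\mathbf 1_{B_i}q_i),\qquad G_j=\{x\in B_j:\chi_j(x)\le1\},$$
where an empty product is the identity. The operator $\Lambda_j$ has norm at most $2N_j$ on $L^1(M)$. Hence $\int\chi_0\,\mathrm dM\le M(B_0)/2$, and so $M(G_0)>0$. Also,
$$\chi_j=2\,\mathbf 1_{B_j}(q_j+S_j\chi_{j+1}),\qquad\mathbf 1_{\overline G_{j+1}}\le\mathbf 1_{\overline B_{j+1}}+\chi_{j+1}.$$
It follows that
$$N_j^{-1}S_j\mathbf 1_{G_j}+S_j\mathbf 1_{\overline G_{j+1}}\le\tfrac12\qquad\text{at every point of }G_j.\tag{9}$$
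The term $n=0$ in the second sum shows that $G_j\subset G_{j+1}$.

Fix $j$, and abbreviate $A=G_j$, $G=G_{j+1}$ and $N=N_j$. With the convention $0/0=0$, define a sub-Markov operator by
$$Uf=\mathbf 1_G\,Q\Big(\frac{P(f\mathbf 1_G)}{P\mathbf 1_G}\Big).$$
For $0\le f\le1$, the ratio is at most $Pf+P\mathbf 1_{\overline G}$, so $Uf\le Tf+T\mathbf 1_{\overline G}$. By induction,
$$U^n\mathbf 1_A\le T^n\mathbf 1_A+\sum_{i=1}^nT^i\mathbf 1_{\overline G}.$$
Let $W_k=\sum_{n=0}^{k-1}U^n\mathbf 1_A$, with $W_0=0$. By (9), $W_k\le N/2$ on $A$ for $k\le N$. Outside $A$ we have $W_k=UW_{k-1}$, so induction on $k$ extends this bound to all of $\mathsf X$. Each $W_k$ vanishes outside $G$.

Finally, put $v=N^{-1}\sum_{k=0}^{N-1}W_k$. Since $W_k-UW_k=\mathbf 1_A-U^k\mathbf 1_A$,
$$v-Uv=\mathbf 1_A-W_N/N\ge\mathbf 1_A-\tfrac12\mathbf 1_G.$$
Let $u_j=Pv/P\mathbf 1_G$. Then $0\le u_j\le N$, $u_jP\mathbf 1_G=Pv$ and $\mathbf 1_GQu_j=Uv$. The left-hand side of (7) is therefore $P(v-Uv)(\theta)$, and (7) follows. □

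**Proof of Theorem 2.** Assume statement 1. The joint measure of $(\theta,x)$ is concentrated on $\bigcup_kC_k\times A_k$, so $R\mathbf 1_{C_k}=\mathbf 1_{C_k}$ almost everywhere.

We use Eaton's criteria for local recurrence ([7, 8]; see Theorems A.1 and A.2 of Shea and Jones [18]). A symmetric chain with kernel $R$ returns almost surely to a set $D$ of finite positive measure, from almost every point of $D$, if and only if
$$\inf\{\langle h,h-Rh\rangle:\ h\in L^2,\ h\ge\mathbf 1_D\}=0.$$
For local recurrence, it suffices to check this along one sequence of such sets increasing to the whole space.

Let $C=C_1\cup\cdots\cup C_k$. For $h(\theta,\mu)=\mathbf 1_C(\theta)g(\mu)$, we have
$$\langle h,h-(R\otimes R')h\rangle=\nu(C)\,\langle g,g-R'g\rangle.$$
If $\nu'$ is recurrent, the criterion therefore holds for all sets $C\times D'$ of finite positive measure. This proves statement 2, and Eaton's theorem shows that statement 2 implies statement 3.

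Under statement 1 we also have $R^n(\theta,\overline C_k)=0$ for all $n$ and almost every $\theta\in C_k$. If $\nu$ is improper, then some $C_k$ and its complement both have positive measure, so no version of $R$ is $\nu$-irreducible. This will give the final assertion once the equivalence is complete.

Now suppose that statement 1 fails, and take $G_j$, $N_j$ and $u_j$ from Proposition 4. Put $\tau_j=1/(10N_j)$ and $w_j=1/(2\tau_j^2)$. Let $\Theta'=\{0,1,2,\ldots\}$, and let $Y$ take values in $\{0,\frac12,1,\ldots\}$. We specify $P'$ and $\nu'$ through the joint measure of $(\mu,Y)$. For each $j\ge0$, it gives mass $w_j$ to $(j,j)$ and mass one to each of $(j,j+\frac12)$ and $(j+1,j+\frac12)$.

The marginal is $\sigma$-finite. The posterior is concentrated at $j$ when $Y=j$, and is uniform on $\{j,j+1\}$ when $Y=j+\frac12$. Eaton's chain moves from $j$ to each neighbor with probability $1/(2\nu'(\{j\}))$ and otherwise stays at $j$. It is a reflected simple random walk with holding, so $\nu'$ is recurrent.

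Consider the bounded function
$$\gamma(\theta,j)=(-1)^j+\tau_ju_j(\theta).$$
Its posterior mean satisfies $\hat\gamma(x,j)=(-1)^j+\tau_jQu_j(x)$ and $0\le\hat\gamma(x,j+\frac12)\le\frac1{10}$. Hence
$$\tfrac9{10}\le(-1)^j\big[\gamma(\theta,j)-\hat\gamma(x,j\pm\tfrac12)\big]\le\tfrac{11}{10}.\tag{10}$$
We compare $\hat\gamma$ with $\hat\gamma+h$, where
$$h(x,j)=\frac{\tau_j}4\mathbf 1_{G_{j+1}}(x),\qquad h(x,j+\tfrac12)=\frac{(-1)^j}{10}\mathbf 1_{G_{j+1}}(x).$$

The change in risk at $(\theta,j)$ is $E[h^2-2h(\gamma-\hat\gamma)]$. Multiply it by $\nu'(\{j\})$ and write $p_j=P(G_j|\theta)$. By (7), the event $Y=j$ contributes at most
$$\tfrac1{32}p_{j+1}-\tfrac14\big(p_j-\tfrac12p_{j+1}\big)=\tfrac5{32}p_{j+1}-\tfrac14p_j.$$
By (10), the event $Y=j+\frac12$ contributes at most $-\frac{17}{100}p_{j+1}$. The event $Y=j-\frac12$, which is absent when $j=0$, contributes at most $\frac{23}{100}p_j$. The total is at most $-p_j/50$.

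Thus $\hat\gamma+h$ is at least as good as $\hat\gamma$ everywhere. Since $\int p_0\,\mathrm d\nu=M(G_0)>0$, it is strictly better on a set of positive $\nu\otimes\nu'$-measure. Statement 3 therefore fails. □

*Remark 3.* If a vector of functions is estimated, then it can depend on $\theta$ alone, and the second problem can be that of a normal mean. Put $s_j=2^{-j}/N_j$, and estimate the bounded $\ell^2$-valued function $(s_ju_j)_{j\ge0}$ under squared norm loss. By (7), adding $(s_j/2)\mathbf 1_{G_{j+1}}$ to coordinate $j$ of the posterior mean changes the risk by at most $s_j^2(\frac34p_{j+1}-p_j)$. Hence $f_j=(\frac34)^j\mathbf 1_{G_j}$ is a deferral sequence, and Proposition 1 applies.

## 5. Examples

The first three examples use Theorem 3, and the last uses Theorem 2.

**Example 1.** Let $X\sim N_p(\theta,I)$ with $p\ge2$, and test $\theta=0$ against $|\theta|\ge1$ under zero-one loss. The problem is regular, with balls as the sets $\mathsf X_n$. Every test with a closed convex acceptance region is admissible (Stein [21]).

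The chi-squared test accepts on a ball. It is Bayes for a mixture of a point mass at zero and the uniform distribution on the unit sphere, so it is immune.

The Bonferroni test accepts on a cube $[-c,c]^p$ with $c>0$. Suppose that it were Bayes for a proper prior $\pi$. The function
$$F(x)=\int_{|\theta|\ge1}e^{\theta\cdot x-|\theta|^2/2}\pi(\mathrm d\theta)$$
is convex and real analytic. It would be at most $\pi(\{0\})$ on the cube and at least $\pi(\{0\})$ outside it. It would then equal $\pi(\{0\})$ on the faces of the cube, and hence on the hyperplanes $x_1=\pm c$. By convexity, it would have the same value at every point between these hyperplanes and outside the cube. So $F$ would be constant. Taking its Laplacian gives $\pi(|\theta|\ge1)=0$, and then $\pi(\{0\})=F=0$, which is impossible.

The Bonferroni test is therefore not immune. By Propositions 2 and 1, there is an admissible estimator of an unrelated normal mean such that the test and the estimator can be jointly improved at every parameter value.

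**Example 2.** Let $X=\theta+Z$ in $\mathbb R^p$, where $Z$ has a positive density and $E|Z|^s<\infty$ for some $s>0$. Let $L(\theta,a)$ be any non-negative continuous function bounded by a multiple of $1+|a-\theta|^s$. Translation is continuous in $L^1$, and
$$(1+|\theta|^s)\Pr(|Z|\ge|\theta|-n)\to0\qquad\text{as }|\theta|\to\infty.$$
Hence the problem is regular, and the rule $X$ has bounded risk. In every dimension, and whether or not the loss is convex, a non-randomized admissible rule with finite risk is immune exactly when it is proper Bayes.

**Example 3.** Let $S$ have a $p$-dimensional Wishart distribution with $n\ge p$ degrees of freedom and scale matrix $\Sigma$. Consider the loss
$$L(\Sigma,a)=\operatorname{tr}(\Sigma^{-1}a)-\log\det(\Sigma^{-1}a)-p.$$
Let $\lambda_1,\ldots,\lambda_p$ be the eigenvalues of $\Sigma^{-1}$. For compact sets of positive definite observations and actions, the function in the third regularity condition is bounded by a multiple of
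$$\Big(1+\sum_i(\lambda_i+|\log\lambda_i|)\Big)\prod_i\lambda_i^{n/2}e^{-c\lambda_i}$$
for some $c>0$. This tends to zero when any eigenvalue tends to zero or infinity. The other regularity conditions are immediate, and $S/n$ has constant risk. An admissible estimator of $\Sigma$ with finite risk is therefore immune if and only if it is proper Bayes.

**Example 4.** Hobert, Tan and Liu [13] consider the uniform model on $(\theta,\theta+1)$ with prior $\mathrm d\theta$, and the uniform model on $[0,\theta)$ with prior $\mathrm d\theta/\theta$. Each has an irreducible, recurrent version of Eaton's chain, so both priors are strongly admissible. By Theorem 2, each loses this property when multiplied by a suitable strongly admissible prior for an unrelated experiment.

For comparison, keep the prior $\mathrm d\theta$ and suppose that the integer part of $\theta$ is observed along with $X\sim U(\theta,\theta+1)$. The sets $C_k=[k,k+1)$ satisfy the first condition of Theorem 2. The same improper prior now remains strongly admissible after multiplication by any recurrent prior.

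## Appendix: On Stein's necessary condition

We prove Lemma 1. Let $\mathcal R$ be the set of functions $\rho:\Theta'\to[0,\infty]$ that majorize the risk function of some randomized rule. For a dominated model, a locally compact Polish action space and a non-negative loss with compact sublevel sets, $\mathcal R$ is compact under pointwise convergence (Le Cam [15]; see also Brown [5], Appendix to Chapter 4).

For a finite set $S$ containing the support of $c_0$, and for $\kappa>0$, consider the set of $\rho\in\mathcal R$ such that
$$\sum_\mu c_0(\mu)[\rho(\mu)-r'(\delta',\mu)]\le-\frac\varepsilon2,\qquad\rho(\mu)\le r'(\delta',\mu)+\kappa\quad(\mu\in S).$$
These closed sets are directed downward. Their intersection is empty because $\delta'$ is admissible, so one of them is empty. Fix the corresponding $S$ and $\kappa$.

As $e$ ranges over the rules with finite risk on $S$, the vectors
$$\big(\Delta'_{c_0}(e)+\varepsilon/2,\ (\Delta'(e,\mu)-\kappa)_{\mu\in S}\big)$$
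form a convex set that misses the non-positive orthant. Hence there are non-negative numbers $\lambda_*$ and $\lambda_\mu$, not all zero, such that
$$\lambda_*[\Delta'_{c_0}(e)+\varepsilon/2]+\sum_{\mu\in S}\lambda_\mu[\Delta'(e,\mu)-\kappa]\ge0$$
for all such $e$. Taking $e=\delta'$ shows that $\lambda_*>0$.

Choose $t>0$ with $t\sum_{\mu\in S}r'(\delta',\mu)\le\varepsilon/2$, and put $c(\mu)=c_0(\mu)+\lambda_\mu/\lambda_*+t$ for $\mu\in S$. Then $\Delta'_c(e)\ge-\varepsilon$ when $e$ has finite risk on $S$, and $\Delta'_c(e)=\infty$ otherwise. □
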